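# GENERATIVE REPLAY CAN DIVERGE WITH A PERFECT GENERATOR: SHARP THRESHOLDS FOR LINEAR AND KERNEL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theories of memory-based continual learning (CL) often let the learner replay fresh inputs with true labels. A learner that has discarded its data can at best generate the inputs, and must label them with its own previous model. We determine when this procedure, generative replay, is stable. For overparameterized linear regression with Gaussian features of arbitrary covariance, one explicit spectral index decides the question at large sample sizes. When the index is below one, we compute the long-run forgetting and generalization error. When it is above one, the error on every task grows exponentially with the number of tasks, even if the generator is exact and the tasks are identical and noiseless. In particular: (1) with isotropic features, each generated example must be paid for with two parameters; (2) for power-law spectra beyond an explicit critical exponent, which tends to 2 as replay dominates, no model size prevents divergence; (3) for inner-product kernels, including those of infinitely wide networks, an exact finite-sample criterion reveals windows of buffer sizes in which replay diverges.

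## 1 INTRODUCTION

A continual learner meets tasks one at a time and should remain accurate on the earlier ones. The usual protection is to train on a memory buffer alongside the new data. The buffer may hold stored examples, or it may be generated and labelled by the previous model (Robins, 1995; Shin et al., 2017). The second option needs no stored data and is now used for language models (Marek et al., 2026). Its failures are commonly blamed on the generator. Indeed, Shin et al. (2017) argue that a generator which recovers the input distribution makes the method as good as joint training.

Anonymous (n.d.) asks how buffer size and model size must be matched in overparameterized linear regression. That analysis draws the buffer inputs afresh in every round and labels them with the earlier ground truths. Its buffer is therefore a perfect generator together with a labelling oracle. We keep the generator and remove the oracle. The answer changes qualitatively: the learner can amplify its own errors without bound.

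Two difficulties arise. (i) True labels multiply the old error by an orthogonal projector. Self-generated labels multiply it by an oblique one, which can expand. (ii) For anisotropic features, a single round shrinks some errors and enlarges others, so stability is a property of a long product of random matrices. We construct a norm in which the expected one-round change has the same sign in every direction. Our estimates in this norm are uniform in the dimension, the condition number and the fraction of real data.

**Table 1:** When the error grows exponentially. Here $s$ is the number of real examples per task, $M$ the buffer size, $d$ the number of parameters and $\rho=s/(M+s)$. Section 4 gives the precise statements.

| Buffer labels | Features | Divergence condition |
|---|---|---|
| True, or no buffer | Any | Never, for identical noiseless tasks |
| Self-generated | Isotropic Gaussian | $d<2M+s+1$ |
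| Self-generated | Any Gaussian | $\mathcal I>1$, see (4) |
| Self-generated | Gaussian, eigenvalues $j^{-\alpha}$ | $\alpha>\alpha_c(\rho)$, see (7) |
| Self-generated | Inner-product kernel, $s=1$ | $\mathcal A>2$, see (8) |

The mechanism is as follows. The learner corrects its predictions at $s$ random inputs and preserves them at $M$ others. This pattern of corrections resembles label noise of size proportional to the current error. Interpolation amplifies it, and the next buffer carries the result forward. When replay dominates, the loop becomes unstable once the amplification exceeds two.

Our contributions are the following.

- We locate the stability threshold for every Gaussian covariance, ridge penalty and replay ratio. Below it we give explicit limits for forgetting and generalization. Above it we prove exponential divergence in expectation and, under a mild condition, almost surely.
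- We find the critical power-law exponent in closed form. It shows that no fixed fraction of real data below one is safe for all spectra. We also give a sharp rule for how much regularization restores stability.
- We prove an exact criterion for inner-product kernels, without any Gaussian approximation, and evaluate it at polynomial buffer sizes.

## 2 RELATED WORK

**Theory of replay.** Evron et al. (2022) and Lin et al. (2023) analyze continual linear regression without memory. Anonymous (n.d.), Banayeeanzade et al. (2024) and Deng et al. (2025) add correctly labelled buffers. Mahdaviyeh et al. (2025) show that such buffers can increase forgetting. With correct labels, however, the update never expands an existing parameter error. Frean & Robins (1999) formalized self-labelled rehearsal in linear networks and found that it can fail in low dimension while succeeding in high dimension. We study the accumulation of error over many tasks, for which high dimension need not help.

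**Training on synthetic data.** Recursive training degrades regression models (Dohmatob et al., 2024), and iterated self-training trades denoising against loss of signal (Wu et al., 2026). Collapse can be avoided by mixing in enough real data (Bertrand et al., 2024) or by accumulating data (Gerstgrasser et al., 2024). For population cross-entropy minimization, any fixed fraction of fresh data suffices (Hardt, 2026). Garg et al. (2025) compute long-run risks of overparameterized regression on mixed labels, including a variant in which only some fresh inputs receive real labels. Their basic scheme refits from zero and assumes a bounded condition number and proportional dimension. Our learner starts from its previous weights, and its spectrum is unrestricted.

**Ideas we use.** The quantities $\kappa$ and $p_j$ below, and the leave-one-out method, are standard in ridge regression (Cheng & Montanari, 2024). The head–tail split follows Bartlett et al. (2020). The factor $1/(1-\gamma)$ is the overfitting coefficient of Simon et al. (2023), computed for power laws by Mallinar et al. (2022). Second-moment recursions of diagonal-plus-rank-one form are classical for adaptive filters (Feuer & Weinstein, 1985).

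Our closest starting point is Anonymous (n.d.), from which we take the redrawn buffer, the training rule and the sample-by-sample decomposition of the projector. We depart from it in three ways: (1) the learner supplies the buffer labels; (2) the features may be anisotropic or come from a kernel; (3) we obtain matching stability and divergence results over an unbounded number of tasks.

## 3 PRELIMINARY

### 3.1 Problem setup

Task $t$ supplies $s$ independent examples $(x,\langle x,w_t^*\rangle+\eta)$, with independent noise $\eta\sim\mathcal N(0,\sigma^2)$. All tasks share one feature distribution, with second moment $\Sigma$. The ground truths $w_t^*$ are deterministic unless stated otherwise. The buffer size is $M\ge1$, and we write
$$n=M+s,\qquad \rho=s/n,\qquad \|v\|_\Sigma^2=\langle v,\Sigma v\rangle .$$
We use one of two feature models.

**Assumption 1 (Gaussian features).** *$x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $d>n$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$.*

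Taking $\Sigma$ diagonal only fixes a basis.

**Assumption 2 (kernel features).** *The input $\xi$ is uniform on the unit sphere of $\mathbb R^D$, $D\ge3$. The kernel is $f(\langle\xi,\xi'\rangle)$, where $f(z)=\sum_jc_jz^j$ is nonconstant, $c_j\ge0$ and $f(1)<\infty$. The feature $x=f(\langle\xi,\cdot\rangle)$ and the ground truths lie in its reproducing kernel Hilbert space.*

This covers the neural tangent kernels of fully connected networks (Jacot et al., 2018).

### 3.2 Memory buffer

In round $t\ge2$, the buffer holds $M$ fresh features drawn from the true distribution. Each receives the label $\langle x,w_{t-1}\rangle$, with no added noise. Let $X_t$ have the $n$ generated and real features as columns, and let $y_t$ hold their labels. Let $E$ be the $n\times n$ diagonal projector onto the $s$ real positions.

### 3.3 Training setting

We start from $w_0=0$ and learn the first task without a buffer. For a penalty $\mu\ge0$, the learner solves
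$$w_t=\arg\min_w\ \|X_t^\top w-y_t\|^2+\mu\|w-w_{t-1}\|^2. \tag{1}$$
For $\mu=0$ we take the interpolator nearest to $w_{t-1}$, which is the limit of gradient descent. The generated examples have zero residual at $w_{t-1}$, so for $t\ge2$,
$$w_t=w_{t-1}+X_t(X_t^\top X_t+\mu I)^{-1}E\big(X_t^\top(w_t^*-w_{t-1})+\eta_t\big), \tag{2}$$
where $\eta_t\sim\mathcal N(0,\sigma^2I_n)$. The operator $P_t=X_t(X_t^\top X_t+\mu I)^{-1}X_t^\top$ is the sum of the rank-one pieces
$$P_t^l=X_t(X_t^\top X_t+\mu I)^{-1}e_le_l^\top X_t^\top .$$
Only the $s$ real pieces appear in (2).

## 4 THEORETICAL RESULTS ON FORGETTING AND GENERALIZATION

The error on task $i$ is $\mathcal L_i(w)=\|w-w_i^*\|_\Sigma^2$. As in Lin et al. (2023), forgetting and overall generalization error are
$$F_T=\frac1{T-1}\sum_{i<T}\big(\mathcal L_i(w_T)-\mathcal L_i(w_i)\big),\qquad G_T=\frac1T\sum_{i\le T}\mathcal L_i(w_T).$$

For comparison, suppose all tasks share a noiseless ground truth $w^*$ and the buffer is correctly labelled. Then $w_t-w^*=(I-P_t)(w_{t-1}-w^*)$ with $0\preceq P_t\preceq I$. Hence $\|w_t-w^*\|$ never increases, whether the buffer is stored, redrawn or empty. Self-labelling already breaks this in the isotropic model.

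**Proposition 1.** *Under Assumption 1 with $\Sigma=I$, $\mu=0$ and $d\ge n+2$, for $t\ge2$,*
$$\mathbb E\mathcal L_i(w_t)=\Big(1-\frac sd\Big)\mathbb E\mathcal L_i(w_{t-1})+\frac sd\|w_t^*-w_i^*\|^2+\frac{s}{d-n-1}\Big(\frac Md\,\mathbb E\mathcal L_t(w_{t-1})+\sigma^2\Big). \tag{3}$$
*For identical noiseless tasks with $w^*\ne0$, the expected error therefore tends to zero if $d>2M+s+1$ and grows exponentially if $d<2M+s+1$.*

**Remark 1.** The proof, in Appendix B.1, gives $\mathbb E\|P_t^lv\|^2=\frac{d-2}{d(d-n-1)}\|v\|^2$. Lemma 7 of Anonymous (n.d.) states $\|v\|^2/d$, which is the value for an orthogonal projector, whereas $P_t^l$ is oblique. We use none of that paper's formulas. With true labels the excess contributes only an additive term, as in Deng et al. (2025). In (3) it multiplies the current error.

### 4.1 Gaussian features with arbitrary covariance

Let $\kappa>0$ solve $\sum_j\frac{\lambda_j}{\lambda_j+\kappa}+\frac\mu\kappa=n$, and put $p_j=\frac{\lambda_j}{\lambda_j+\kappa}$.

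**Definition 1.** *The replay index is*
$$\mathcal I=\frac1n\sum_{j=1}^d\frac{p_j\big(1+2(1-\rho)p_j\big)}{2-\rho p_j}. \tag{4}$$

We also write
$$\mathcal J=\frac1n\sum_j\frac{p_j}{2-\rho p_j},\qquad \gamma=\frac1n\sum_jp_j^2,\qquad b_j=1-\rho+\rho(1-p_j)^2 .$$

**Theorem 1.** *Fix $\delta\in(0,1)$. There are $n_0$ and $c>0$ such that the following holds under Assumption 1 for all $n\ge n_0$ and $\mu\ge0$. The constants $n_0$, $c$ and those in $O(\cdot)$ depend only on $\delta$.*

**(a) Stability.** *Suppose $\mathcal I\le1-\delta$. If $\|w_t^*-\bar w\|_\Sigma^2\le\Delta$ for all $t$, then $\sup_T\mathbb EG_T<\infty$ and*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|w_t-\bar w\|_\Sigma^2=O(\sigma^2+\Delta).$$
*Suppose instead that the ground truths are i.i.d., square integrable and independent of the features and noise. Put $\Gamma_j=\lambda_j\operatorname{Var}(w^*_{t,j})$, $\Delta=\sum_j\Gamma_j$ and $\theta=\mathcal J/(1-\mathcal I)$. Then*
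$$\lim_{T\to\infty}\mathbb EF_T=2\rho\big(1+O(n^{-1/2})\big)\sum_jp_j\Gamma_j, \tag{5}$$
$$\lim_{T\to\infty}\mathbb EG_T=\Delta+\theta\sigma^2+\sum_j\frac{\rho p_j+2\theta b_j}{2-\rho p_j}\,\Gamma_j+O\Big(\frac{\sigma^2+\Delta}{\sqrt n}\Big). \tag{6}$$

**(b) Divergence.** *Suppose $\mathcal I\ge1+\delta$. Let the ground truths be arbitrary, with $w_1^*\neq0$ or $\sigma>0$. Choose $p_*\in(0,1]$ such that $\sum_{j:\,p_j<p_*}p_j\le\delta n/4$. Then for all large $T$,*
$$\min_{i\le T}\mathbb E\mathcal L_i(w_T)\ge e^{c\rho p_*T}.$$
*If also $\gamma\le1-\delta$, then almost surely $\min_{i\le T}\mathcal L_i(w_T)\ge e^{c\rho p_*T}$ for all large $T$.*

*Proof sketch.* First, let $u$ be the whitened error and measure it by $\sum_jh_ju_j^2$. One round changes this quantity in expectation by
$$\rho\sum_ju_j^2\Big[\Theta(h)b_j-h_jp_j(2-\rho p_j)+O(n^{-1/2})\Big],\qquad \Theta(h)=\frac{\sum_jh_jp_j^2}{n(1-\gamma)} .$$
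Second, we choose $h$ so that every bracket is negative when $\mathcal I<1$ and positive when $\mathcal I>1$. Finally, concentration and a small-ball estimate show that a negative power of this norm contracts, which gives almost sure growth. The full proof is in Appendices A and B.2. □

**Remark 2.** The forgetting metric gives no warning of the transition. The limit (5) is at most about $2\rho\Delta$, while (6) has a pole at $\mathcal I=1$.

For power laws the threshold has a closed form. Define
$$\alpha_c(\rho)=\frac{\log(1-\rho/2)}{\log\big((2-\rho)^2/(4-3\rho)\big)}\quad(0<\rho<1),\qquad \alpha_c(0)=2 . \tag{7}$$

**Corollary 1.** *Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $\mu=0$. In (i) and (ii), let $n\to\infty$ with $\rho\to\rho_0\in[0,1)$.*

*(i) If $\alpha<\alpha_c(\rho_0)$ and $d/n\to\infty$, then Theorem 1(a) applies for all large $n$.*

*(ii) If $\alpha>\alpha_c(\rho_0)$, then for all large $n$, Theorem 1(b) applies for every $d>n$. For every $d\ge2n$, the growth is almost sure and has exponential rate at least $c(\alpha,\rho_0)\rho$.*

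*(iii) Fix $s$ and $\alpha>3$. Suppose round $t$ generates $(t-1)s$ examples, as many as have been seen, and $d\ge2sT$. Then, as $T\to\infty$,*
$$\min_{i\le T}\mathbb E\mathcal L_i(w_T)\ge T^{\alpha-3-o(1)}\,\mathbb E\|w_1-\mathbb Ew_1\|_\Sigma^2 .$$

**Remark 3.** With equally many real and generated examples, $\alpha_c\approx2.73$. Since $\alpha_c(\rho)$ is finite for every $\rho<1$, any fixed positive share of generated data causes divergence for some spectrum. Part (iii) shows that even the generated counterpart of full rehearsal can fail.

**Corollary 2 (regularization).** *If $\sum_jp_j\le\frac23(1-\delta)n$, then $\mathcal I\le1-\delta$. The constant $\frac23$ cannot be increased. In particular, $\mu\ge\operatorname{tr}\Sigma$ gives $\mathcal I\le3/4$ for every spectrum and replay ratio.*

The sum $\sum_jp_j$ is the effective number of degrees of freedom of the fit. For large $n$, replay is therefore safe if the learner spends fewer than two degrees of freedom per three training examples.

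### 4.2 Inner-product kernels and wide networks

Under Assumption 2, expand $f=\sum_j\omega_jQ_j$ in Gegenbauer polynomials with $Q_j(1)=1$. Let $N_j$ be the dimension of the spherical harmonics of degree $j$. For $n$ independent inputs, put $K_j=(Q_j(\langle\xi_a,\xi_b\rangle))_{a,b\le n}$ and $S=\sum_j\omega_jK_j+\mu I$. Define
$$\mathcal A=\sum_{j\ge0}\omega_j\,\frac{\mathbb E\operatorname{tr}(S^{-2}K_j)}{\mathbb E\operatorname{tr}(S^{-1}K_j)}. \tag{8}$$

**Theorem 2.** *Suppose Assumption 2 holds and $\mu>0$. Parts (a) and (b) hold for all $D$ and $M$.*

**(a) Stability.** *Let $s=1$ and $\mathcal A<2$. If $\|w_t^*-\bar w\|_\Sigma^2\le\Delta$ for all $t$, then*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|w_t-\bar w\|_\Sigma^2\le C(\mathcal A)(\sigma^2+\Delta).$$
*For identical noiseless tasks, the error tends to zero almost surely.*

**(b) Divergence.** *Let $s\ge1$ and $\frac M{n-1}\mathcal A>2$. If $w_1^*\ne0$ or $\sigma>0$, then $\min_{i\le T}\mathbb E\mathcal L_i(w_T)$ grows at least exponentially.*

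**(c) Polynomial buffer sizes.** *Fix $k\ge1$ with $c_k>0$ and $\zeta:=c_k^{-1}\sum_{j>k}c_j>0$. Let $D\to\infty$ with $n/N_k\to\psi\in(0,\infty)$. Then*
$$\lim_{\mu\downarrow0}\lim_{D\to\infty}\mathcal A=\frac1{1-p^2/\psi},\qquad\text{where }p\in(0,1)\text{ solves }\ \psi=p+\frac{\zeta p}{1-p}.$$
*This limit exceeds $2$ exactly when*
$$\zeta<\frac18\qquad\text{and}\qquad \frac{(3-\sqrt{1-8\zeta})^2}8<\psi<\frac{(3+\sqrt{1-8\zeta})^2}8. \tag{9}$$

*Proof sketch.* First, rotational symmetry makes $\mathbb EP_t$ a scalar on each space of harmonics. Second, we measure the error in the norm defined by $\Sigma(\mathbb EP_t)^{-1}$. For $s=1$ and identical noiseless tasks, its square changes in expectation by exactly $(\mathcal A-2)/n$ times the current error. Finally, a Marchenko–Pastur law evaluates (8). The full proof is in Appendix C. □

**Remark 4.** The outcome depends on the architecture.

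- The two-layer erf network without biases and with first-layer variance $1/2$ has tangent kernel proportional to $\arcsin(z/2)+z/\sqrt{4-z^2}$. At $k=1$ this gives $\zeta\approx0.101$. For small $\mu$, large $D$ and $s=o(D)$, replay diverges when $M/D$ lies between about $0.82$ and $1.48$.
- The Gaussian kernel $f(z)=e^z$ has $\zeta<1/k$, so it has an unstable window at every degree $k\ge8$.
- For the two-layer ReLU tangent kernel, consecutive nonzero Taylor coefficients have ratio at least $5/36>1/8$. It has no window of the form (9).

## 5 CONCLUSION

We studied replay in which the inputs are generated perfectly and the labels come from the learner. This procedure has a sharp stability threshold that correctly labelled replay lacks. A larger model restores stability for isotropic features but not for rapidly decaying spectra. Limiting the degrees of freedom of each fit restores it for every Gaussian spectrum.

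**Limitation:** The features are fixed, the tasks share an input distribution, and each round trains on one finite generated set. Theorem 1 does not resolve the window $|\mathcal I-1|<\delta$, and its almost sure statement needs $\gamma$ bounded away from one. For kernels, divergence is proved in expectation, and stability is proved for one real example per round.

## REFERENCES

Anonymous. Towards understanding memory buffer based continual learning. Manuscript under double-blind review, n.d.

A. Banayeeanzade, M. Soltanolkotabi, and M. Rostami. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. arXiv:2408.16939, 2024.

P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

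C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.

J. Deng et al. Unlocking the power of rehearsal in continual learning: A theoretical perspective. arXiv:2506.00205, 2025.

E. Dohmatob, Y. Feng, and J. Kempe. Model collapse demystified: The case of regression. arXiv:2402.07712, 2024.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

A. Feuer and E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 1985.

M. Frean and A. Robins. Catastrophic forgetting in simple networks: An analysis of the pseudorehearsal solution. *Network: Computation in Neural Systems*, 1999.

A. Garg, S. Bhattacharya, and P. Sur. Preventing model collapse under overparametrization: Optimal mixing ratios for interpolation learning and ridge regression. arXiv:2509.22341, 2025.

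M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. *COLM*, 2024.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.

Y. Mahdaviyeh et al. Replay can provably increase forgetting. Preprint, 2025.

N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*, 2022.

M. Marek, D. Cho, S. Qiu, R. Chunara, P. Izmailov, and A. G. Wilson. Forgetting in language models: Capacity, optimization, and self-generated replay. arXiv:2605.26097, 2026.

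T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

A. Robins. Catastrophic forgetting, rehearsal and pseudorehearsal. *Connection Science*, 1995.

H. Shin, J. K. Lee, J. Kim, and J. Kim. Continual learning with deep generative replay. *NeurIPS*, 2017.

J. Simon, M. Dickens, D. Karkada, and M. DeWeese. The eigenlearning framework. *TMLR*, 2023.

M. Wu, A. Y. Yang, and Q. Sun. Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029, 2026.

## A USEFUL LEMMAS

### A.1 Normalization and symmetries

This appendix uses Assumption 1. Write $X_t=\sqrt n\,\Sigma^{1/2}Z$, where $Z$ has independent $\mathcal N(0,1/n)$ entries and rows $z_i^\top$. Put $a_i=\lambda_i/\kappa$ and $m=\mu/(n\kappa)$, and define
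$$A=\operatorname{diag}(a_i),\qquad G=Z^\top AZ+mI,\qquad R=AZG^{-1},\qquad U=REZ^\top,\qquad \Pi=RZ^\top .$$
Then $p_i=a_i/(1+a_i)$, and
$$m+\frac1n\sum_ip_i=1,\qquad m+\frac1n\sum_ip_i(1-p_i)=1-\gamma. \tag{10}$$
For a reference vector $\bar w$, set $u_t=\Sigma^{1/2}(w_t-\bar w)$ and $v_t=\Sigma^{1/2}(w_t^*-\bar w)$. Equation (2) becomes
$$u_t=(I-U)u_{t-1}+Uv_t+n^{-1/2}RE\eta_t, \tag{11}$$
with an independent $Z$ in each round. For positive weights $h$, let $\|u\|_h^2=\sum_ih_iu_i^2$. Let $\|u\|_\star^2=\sum_iu_i^2/p_i=\|u\|^2+u^\top A^{-1}u$.

We use two symmetries. Flipping the signs of rows of $Z$ conjugates $U$ and $\Pi$ by a diagonal sign matrix. Hence $\mathbb E\Pi$, $\mathbb EU$ and $\mathbb E[U^\top\operatorname{diag}(h)U]$ are diagonal whenever they exist.

Replacing $Z$ by $ZO$, with $O$ orthogonal, replaces $E$ by $OEO^\top$ in $U$. We may therefore take $E$ to be a uniformly random rank-$s$ orthogonal projector, independent of $Z$. For fixed $y$ and symmetric $B$, such a projector satisfies $\|Ey\|^2/\|y\|^2\sim\mathrm{Beta}(s/2,M/2)$ and
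$$\mathbb E[E]=\rho I,\qquad \mathbb E[EBE]=(\rho-\varphi)B+\varphi\,\frac{\operatorname{tr}B}n\,I,\qquad \varphi=\frac{sM}{(n-1)(n+2)}. \tag{12}$$
Note that $\varphi\le\rho$ and $\varphi=\rho(1-\rho)(1+O(1/n))$.

We write $Y=O_*(a)$ if, for each fixed $q$, $\|Y\|_{L^q}\le C(q,\delta)\,a$ whenever $n\ge n_0(q,\delta)$. These bounds multiply by Hölder's inequality and add by Minkowski's inequality. Only finitely many $q$ are ultimately needed. We use four standard facts about $\mathcal N(0,1/n)$ entries.

- **(F1)** If the two dimensions of such a matrix are at most $2n$ and differ by at least $\delta n/4$, its least singular value has reciprocal $O_*(1)$.
- **(F2)** For deterministic $B$, $\|BZ\|=O_*(\|B\|+\|B\|_F/\sqrt n)$.
- **(F3)** If $B$ is independent of $z_i$ and $\|B\|=O_*(1)$, then $z_i^\top Bz_i=\operatorname{tr}B/n+O_*(n^{-1/2})$.
- **(F4)** For a Sobolev function $\Psi(Z)$, $\|\Psi-\mathbb E\Psi\|_{L^q}\le C_qn^{-1/2}\big\|\,\|\nabla\Psi\|_F\big\|_{L^q}$.

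For (F1) and (F2) see Halko et al. (2011, Section 10.1). For (F4) see Pisier (1986). Fact (F3) follows from (F4).

### A.2 Bounds uniform in the spectrum

Let $G_i=G-a_iz_iz_i^\top$ and $q_i=z_i^\top G_i^{-1}z_i$. Let $R^{(i)}$ be $R$ computed with $z_i$ replaced by zero.

**Lemma 1.** *Suppose $\gamma\le1-\delta$. Uniformly in $i$, the quantities $\|G^{-1}\|$, $\|G_i^{-1}\|$, $q_i$ and $1/q_i$ are $O_*(1)$. So are the operator norms, from $\|\cdot\|$ to $\|\cdot\|_\star$, of $R$, $R^{(i)}$ and $\Omega:=A-RZ^\top A$.*

*Proof.* **Inverse Gram matrices.** If $m\ge\delta/4$, then $\|G_i^{-1}\|\le4/\delta$. Otherwise put $\beta_k=p_k(2-p_k)\le\min(1,2a_k)$. By (10),
$$\sum_k\beta_k=n(2-\gamma-2m)\ge(1+\delta/2)n .$$
So $(\beta_k)_{k\ne i}$ dominates a convex combination of indicators of sets of size $N=\lfloor(1+\delta/2)n\rfloor-1$. The map $B\mapsto\lambda_{\min}(B)^{-q}$ is convex and decreasing on positive definite matrices. Hence
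$$\mathbb E\|G_i^{-1}\|^q\le2^q\,\mathbb E\Big\|\Big(\sum_{k\le N}z_kz_k^\top\Big)^{-1}\Big\|^q,$$
which is bounded by (F1). This also bounds $\|G^{-1}\|$ and $q_i$.

**Head and tail.** Call $k$ a head index if $p_k>1-\delta/4$, and a tail index otherwise. Since $\sum_kp_k^2\le(1-\delta)n$, there are at most $(1-\delta/2)n$ head indices. Tail indices have $a_k\le4p_k/\delta$. By (F2), $G_{\rm tail}=\sum_{\rm tail}a_kz_kz_k^\top$ has norm $O_*(1)$.

Project $z_i$ orthogonally to all head rows other than itself, and let $y$ be the unit vector along the result. By Cauchy–Schwarz,
$$q_i\ge\frac{\langle y,z_i\rangle^2}{y^\top G_iy}\ge\frac{\langle y,z_i\rangle^2}{1+\|G_{\rm tail}\|}.$$
Here $n\langle y,z_i\rangle^2$ is chi-squared with at least $\delta n/2$ degrees of freedom. Thus $1/q_i=O_*(1)$.

**Operator norms.** Every $v\in\mathbb R^d$ satisfies
$$\|v_{\rm tail}\|^2\le\tfrac4\delta\,v^\top A^{-1}v,\qquad \|Z_{\rm head}^\top v_{\rm head}\|\le\|Z^\top v\|+\big(\|G_{\rm tail}\|\,v^\top A^{-1}v\big)^{1/2}.$$
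Applying (F1) to $Z_{\rm head}$, we obtain $\Lambda=O_*(1)$ such that
$$\|v\|_\star^2\le\Lambda\big(\|Z^\top v\|^2+v^\top A^{-1}v\big)\qquad\text{for all }v. \tag{13}$$
Now $Z^\top R=I-mG^{-1}$ has norm at most one, and $R^\top A^{-1}R\preceq G^{-1}$. So (13) bounds $R$. The same argument with $G_i$ bounds $R^{(i)}$.

Finally, $Z^\top\Omega=mR^\top$. Also $0\preceq\Omega\preceq A$, so $\Omega A^{-1}\Omega\preceq\Omega$. By (13), the required norm $\omega$ of $\Omega$ satisfies $\omega^2\le\Lambda(\|R\|^2+\omega)$. Hence $\omega=O_*(1)$. □

### A.3 Moments of one round

From here on, the weights satisfy $0<h_i\le C(\delta)/p_i$. Recall $\Theta=\Theta(h)=\sum_ih_ip_i^2/(n(1-\gamma))$, and let $B=R^\top\operatorname{diag}(h)R$.

**Lemma 2.** *Suppose $\gamma\le1-\delta$. Then $\operatorname{tr}B/n=\Theta+O_*(n^{-1/2})$. Uniformly in $j$,*
$$\mathbb EU_{jj}=\rho p_j\big(1+O(n^{-1/2})\big),\qquad \mathbb E\|Ue_j\|_h^2=\rho\big(\rho h_jp_j^2+\Theta b_j+O(n^{-1/2})\big). \tag{14}$$
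*Consequently, for every fixed $u$,*
$$\mathbb E\|(I-U)u\|_h^2=\|u\|_h^2+\rho\sum_ju_j^2\Big[\Theta b_j-h_jp_j(2-\rho p_j)+O(n^{-1/2})\Big]. \tag{15}$$

*Proof.* Let $\tau_k=\operatorname{tr}G^{-k}/n$ for $k=1,2$. Interlacing gives $|\operatorname{tr}G^{-k}-\operatorname{tr}G_i^{-k}|\le\|G_i^{-1}\|^k$. By (F3),
$$z_i^\top G_i^{-k}z_i=\tau_k+O_*(n^{-1/2}). \tag{16}$$
Put $\vartheta_i=(1+a_i)/(1+a_iq_i)$. It lies between $1$ and $1/q_i$, so $\vartheta_i$ and $1/\vartheta_i$ are $O_*(1)$. The Sherman–Morrison formula gives
$$G^{-1}z_i=(1-p_i)\vartheta_iG_i^{-1}z_i,\qquad R^\top e_i=p_i\vartheta_iG_i^{-1}z_i,\qquad \Pi_{ii}=\frac{a_iq_i}{1+a_iq_i}=p_i\vartheta_iq_i. \tag{17}$$

**First trace.** The identity $\operatorname{tr}(G^{-1}G)=n$ reads $m\tau_1+\frac1n\sum_i\Pi_{ii}=1$. Subtracting the first identity in (10) gives
$$m(\tau_1-1)+\frac1n\sum_ip_i(1-p_i)\vartheta_i(q_i-1)=0 .$$
By (16), $W(\tau_1-1)=O_*(n^{-1/2})$, where $W=m+\frac1n\sum_ip_i(1-p_i)\vartheta_i$. Jensen's inequality and (10) give
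$$\frac1W\le\frac1{(1-\gamma)^2}\Big(m+\frac1n\sum_i\frac{p_i(1-p_i)}{\vartheta_i}\Big)=O_*(1).$$
Hence $\tau_1$, $q_i$ and $\vartheta_i$ all equal $1+O_*(n^{-1/2})$. Since $\mathbb EU=\rho\,\mathbb E\Pi$, the first formula in (14) follows.

**Second trace.** By (16) and (17), $\|R^\top e_i\|^2=p_i^2(\tau_2+O_*(n^{-1/2}))$. Therefore
$$\tau_1=\frac{\operatorname{tr}(G^{-2}G)}n=m\tau_2+\frac1n\sum_i\frac{\|R^\top e_i\|^2}{a_i}=(1-\gamma)\tau_2+O_*(n^{-1/2}).$$
So $\tau_2=(1-\gamma)^{-1}+O_*(n^{-1/2})$. Summing $h_i\|R^\top e_i\|^2$ proves the claim about $\operatorname{tr}B$, because $\sum_ih_ip_i^2=O(n)$.

**One column.** The matrix $B_j=R^{(j)\top}\operatorname{diag}(h)R^{(j)}$ is independent of $z_j$. Both $B$ and $B_j$ have norm $O_*(1)$, and their difference has rank at most four. By (F3), $z_j^\top B_jz_j=\Theta+O_*(n^{-1/2})$. Using (17),
$$z_j^\top Bz_j=h_j\Pi_{jj}^2+(1-p_j)^2\vartheta_j^2\,z_j^\top B_jz_j=h_jp_j^2+\Theta(1-p_j)^2+O_*(n^{-1/2}).$$
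By (12),
$$\mathbb E\|Ue_j\|_h^2=(\rho-\varphi)\,\mathbb E[z_j^\top Bz_j]+\varphi\,\mathbb E\big[\|z_j\|^2\operatorname{tr}B/n\big].$$
This gives the second formula in (14). Expanding the square and using diagonality gives (15). □

### A.4 Fluctuations of one round

**Lemma 3.** *Suppose $\gamma\le1-\delta$ and, in addition, $h_i\ge c(\delta)>0$. For fixed $u\neq0$, the variable $\Psi=\|(I-U)u\|_h$ satisfies*
$$\Psi-\mathbb E\Psi=O_*\big(\min(\rho,n^{-1/2})\,\|u\|\big).$$

*Proof.* Let $y=Z^\top u$ and $g=R^\top\operatorname{diag}(h)u$. Then $\|y\|=O_*(\|u\|)$, and $\|g\|=O_*(\|u\|_h)$ by Lemma 1. Take $E$ uniformly random. A $\mathrm{Beta}(s/2,M/2)$ variable is $O_*(\rho)$, so
$$\Psi^2-\|u\|_h^2=-2\langle Eg,Ey\rangle+\|REy\|_h^2=O_*(\rho\,\|u\|_h\|u\|).$$
Dividing by $\Psi+\|u\|_h$ and centering proves the bound with $\rho$.

For the other bound, keep $E$ fixed and differentiate in a direction $\dot Z$:
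$$\dot R=\Omega\dot ZG^{-1}-R\dot Z^\top R,\qquad \dot Uu=\dot REy+RE\dot Z^\top u .$$
By Lemma 1, $\|\nabla\Psi\|_F=O_*(\|u\|)$. The function $\Psi$ is locally Lipschitz away from the rank-deficient matrices, which have codimension at least two. So (F4) applies. □

**Lemma 4.** *For fixed $u\ne0$ and $x>0$, we have $\mathbb P(\|(I-U)u\|\le x\|u\|)\le Cn\sqrt x$, with $C$ absolute.*

*Proof.* Let $\|u\|=1$ and $x<1/2$. Take $E$ uniformly random, condition on $Z$, and put $y=Z^\top u$. Then
$$Ey=y\sin^2\phi+\|y\|\,\nu\sin\phi\cos\phi,$$
where $\nu\perp y$ is a unit vector independent of $\phi\in[0,\pi/2]$. The density of $\phi$ is proportional to $\sin^{s-1}\phi\,\cos^{M-1}\phi$. By Bernstein's inequality for trigonometric polynomials, it stays above half its maximum on an interval of length $1/(2n)$. It is therefore at most $4n$.

Given $\nu$, the quantity $\langle u,(I-U)u\rangle$ has the form $\beta_0+\beta_1\cos(2\phi-\phi_0)$ and equals $1$ at $\phi=0$. If $|\beta_1|\le1/4$, it is always at least $1/2$. Otherwise its modulus is at most $x$ on a set of angles of measure at most $C\sqrt x$. □

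## B GAUSSIAN FEATURES

### B.1 Proof of Proposition 1

Let $Q$ project orthogonally to the buffer inputs. Let $X$ hold the $s$ real inputs, and put $v=w_t^*-w_{t-1}$. The update is
$$w_t-w_{t-1}=QX(X^\top QX)^{-1}\big(X^\top Qv+X^\top(I-Q)v+\eta\big).$$
Condition on $Q$ and $v$. The first term is a uniformly random rank-$s$ projection of $Qv$ in dimension $d-M$. The vector $X^\top(I-Q)v+\eta$ is centered Gaussian and independent of $QX$. Also $\mathbb E\operatorname{tr}(X^\top QX)^{-1}=s/(d-n-1)$. Averaging over $Q$ gives
$$\mathbb E\big[\|w_t-w_{t-1}\|^2\mid v\big]=\frac sd\|v\|^2+\frac s{d-n-1}\Big(\frac Md\|v\|^2+\sigma^2\Big),\qquad \mathbb E[w_t-w_{t-1}\mid v]=\frac sd\,v .$$
Expanding $\|w_t-w_i^*\|^2$ gives (3). For identical noiseless tasks, the multiplier per round is $1-\frac sd\cdot\frac{d-2M-s-1}{d-n-1}$. □

### B.2 Proof of Theorem 1

Direct expansion of (4) gives
$$\mathcal I-\gamma=\frac1n\sum_j\frac{p_jb_j}{2-\rho p_j}\ge0. \tag{18}$$
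The ratio $(1+2(1-\rho)p)/(2-\rho p)$ increases in $p$, so
$$\mathcal I\le\frac{3-2\rho}{2-\rho}\cdot\frac1n\sum_jp_j. \tag{19}$$

**Part (a).** By (18), $\gamma\le1-\delta$. Choose
$$h_j=\frac{1+\theta b_j}{p_j(2-\rho p_j)} .$$
These weights are admissible because $\theta\le1/\delta$. By (18), $\Theta=(\mathcal J+\theta(\mathcal I-\gamma))/(1-\gamma)=\theta$. Every bracket in (15) therefore equals $-1+O(n^{-1/2})$.

Take the squared $h$-norm of (11). The noise contributes $\rho\sigma^2(\theta+O(n^{-1/2}))$. By (14), the cross term between $u_{t-1}$ and $v_t$ is a diagonal bilinear form with coefficients $O(\rho)$. For bounded ground truths, this gives
$$\mathbb E\|u_t\|_h^2\le\mathbb E\|u_{t-1}\|_h^2-\frac\rho2\,\mathbb E\|u_{t-1}\|^2+C\rho(\sigma^2+\Delta).$$
The initial value $\mathbb E\|u_1\|_h^2$ is finite since $d\ge s+2$. The two norms are equivalent, so the sequence is bounded. Summing over $t$ gives the bound on the time average.

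For i.i.d. ground truths, take $\bar w=\mathbb Ew_t^*$. The cross term now vanishes. By sign symmetry, the vector $(\mathbb Eu_{t,j}^2)_j$ obeys a fixed affine recursion with nonnegative matrix $(\mathbb E[(I-U)_{ij}^2])_{ij}$. By (15), this matrix contracts the norm $\sum_jh_j|x_j|$. Hence $L=\lim_t\mathbb E\|u_t\|^2$ exists. Equating loss and gain in the limit,
$$\big(1+O(n^{-1/2})\big)L=\theta\sigma^2+\sum_j\Gamma_j(\rho h_jp_j^2+\theta b_j)+O\big(n^{-1/2}(\sigma^2+\Delta)\big).$$
The coefficient of $\Gamma_j$ simplifies to $(\rho p_j+2\theta b_j)/(2-\rho p_j)$.

Put $\pi_j=\mathbb EU_{jj}\in(0,1)$. For $2\le i\le T$,
$$\mathbb E\langle u_T,v_i\rangle=\sum_j(1-\pi_j)^{T-i}\pi_j\Gamma_j .$$
Averaging over $i$ gives $\mathbb EG_T\to L+\Delta$ and $\mathbb EF_T\to2\sum_j\pi_j\Gamma_j$. These are (6) and (5).

**Part (b).** By (19), $1-\rho\ge\delta$, and so $b_j\ge\delta$.

*Step 1: growth when $\gamma\le1-\delta/8$.* We apply Appendix A with $\delta/8$ in place of $\delta$. Put $\varepsilon=\delta p_*/4$ and
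$$h_j=\frac{b_j}{p_j(2-\rho p_j)+\varepsilon},\qquad\text{so that}\quad \frac\delta3\le h_j\le\frac1{p_j}.$$
By (18) and the choice of $p_*$,
$$(1-\gamma)\Theta\ge\mathcal I-\gamma-\frac1n\sum_j\frac{\varepsilon p_j}{p_j+\varepsilon}\ge\mathcal I-\gamma-\frac\delta2 .$$
Thus $\Theta\ge1+\delta/2$. The bracket in (15) equals $\varepsilon h_j+(\Theta-1)b_j+O(n^{-1/2})$. For large $n$,
$$\mathbb E\|(I-U)u\|_h^2\ge(1+\rho\varepsilon)\|u\|_h^2+\tfrac14\delta^2\rho\,\|u\|^2. \tag{20}$$

*Step 2: growth when $\gamma>1-\delta/8$.* For fixed data, the quantity
$$\operatorname{tr}(R^\top R)/n=\|\Sigma^{1/2}X_t(X_t^\top X_t+\mu I)^{-1}\|_F^2$$
is nonincreasing in $\mu$. Also $\gamma$ decreases continuously to zero as $\mu\to\infty$. Compare with the larger penalty at which $\gamma=1-\delta/8$. Lemma 2 with $h\equiv1$ then bounds $\operatorname{tr}(R^\top R)/n$ below by $8/\delta-1+O_*(n^{-1/2})$.

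At the original penalty, (12) gives
$$\mathbb E\big[\|(I-U)u\|^2\mid Z\big]\ge\|u\|^2-2\rho\,u^\top\Pi u+\varphi\,\|Z^\top u\|^2\operatorname{tr}(R^\top R)/n .$$
The matrix $\Pi=\Sigma^{1/2}P_t\Sigma^{-1/2}$ is bounded, and its mean is diagonal with entries at most one. Moreover $\|Z^\top u\|^2=\|u\|^2(1+O_*(n^{-1/2}))$. Since $1-\rho\ge\delta$, for large $n$ we obtain
$$\mathbb E\|(I-U)u\|^2\ge(1+4\rho)\|u\|^2, \tag{21}$$
where the left side may be infinite.

*Step 3: arbitrary ground truths.* Run a second learner $w_t'$ with an independent copy of the first task's data, and with the same inputs and noise thereafter. By (11), the difference $\tilde u_t=\Sigma^{1/2}(w_t-w_t')$ satisfies $\tilde u_t=(I-U)\tilde u_{t-1}$.

We claim that $\|\tilde u_1\|$ has a finite negative moment of some order. Let $(X,y)$ be the first task's data. Then
$$\|w_1\|\ge\frac{\|y\|\,s_{\min}(X)}{\|X\|^2+\mu},$$
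and $y$ is a nondegenerate Gaussian vector. The same bound holds for $w_1'$. Also $\Sigma^{-1/2}w_1$ lies in a uniformly random $s$-dimensional subspace independent of $w_1'$. So
$$\|\Sigma^{-1/2}(w_1-w_1')\|^2\ge\beta\,\|\Sigma^{-1/2}w_1'\|^2,\qquad \beta\sim\mathrm{Beta}\big(\tfrac{d-s}2,\tfrac s2\big).$$
Hölder's inequality proves the claim. In particular, $\tilde u_1\ne0$ almost surely.

Now iterate (20) or (21), and use $\mathbb E\mathcal L_i(w_T)\ge\frac14\mathbb E\|\tilde u_T\|^2$. This proves the statement in expectation.

*Step 4: a negative moment contracts.* Assume $\gamma\le1-\delta$ and use the weights of Step 1. For $u\ne0$, put
$$Y=\frac{\|(I-U)u\|_h}{\|u\|_h},\qquad \bar Y=\mathbb EY,\qquad \ell=\frac{\|u\|^2}{\|u\|_h^2}\le\frac3\delta .$$
Lemma 3 gives $\operatorname{Var}Y\le C\rho\ell n^{-1/2}$. With (20), for large $n$,
$$\bar Y^2\ge1+\rho(\varepsilon+\delta^2\ell/8).$$
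The eighth moment in Lemma 3 then gives $\mathbb P(Y<1/2)\le C(\ell/n)^4$. Since $h_j\ge\delta/3$, Lemma 4 gives $\mathbb EY^{-1/4}\le Cn\ell^{-1/8}$. By Cauchy–Schwarz and $\rho\ge1/n$,
$$\mathbb E\big[Y^{-1/8};\,Y<1/2\big]\le C\ell n^{-3/2}\le C\rho\ell n^{-1/2}.$$
For $y\ge1/2$, Taylor's theorem gives
$$y^{-1/8}\le\bar Y^{-1/8}-\tfrac18\bar Y^{-9/8}(y-\bar Y)+C(y-\bar Y)^2,$$
and the right side is nonnegative for $y<1/2$. Taking expectations, for large $n$,
$$\mathbb EY^{-1/8}\le\bar Y^{-1/8}+C\rho\ell n^{-1/2}\le1-r,\qquad r:=c(\delta)\rho\varepsilon. \tag{22}$$

*Step 5: almost sure growth.* Iterate (22) conditionally on $\tilde u_1$ and apply Markov's inequality. With $C'$ independent of $T$,
$$\mathbb P(\|\tilde u_T\|\le2e^{rT})\le\mathbb P(\|\tilde u_1\|\le e^{-rT})+C'e^{rT/4}(1-r)^{T-1}.$$
Both terms decay exponentially, the first by Step 3. Given the later inputs and noise, $w_T$ and $w_T'$ are independent and identically distributed. Jensen's inequality therefore gives, for every $i$,
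$$\mathbb P\big(\mathcal L_i(w_T)\le e^{2rT}\big)^2\le\mathbb P(\|\tilde u_T\|\le2e^{rT}).$$
A union bound over $i\le T$ and the Borel–Cantelli lemma finish the proof. □

### B.3 Additional results of Theorem 1

*Proof of Corollary 1.* Put $k=\kappa^{-1/\alpha}$, $p(x)=(1+x^\alpha)^{-1}$ and $C_\alpha=\int_0^\infty p$. Then $p_j=p(j/k)$ and $n\le C_\alpha k$. If $d\ge2n$, then $p_{2n}\le1/2$, so $k\le2n$.

In that case the indices $j\in[k/2,k]$ show, through (10), that $1-\gamma\ge c(\alpha)$ for large $n$. Also $\sum_{j>xk}p_j\le C(\alpha)\,nx^{1-\alpha}$ for $x\ge1$, so $p_*$ can be chosen independently of $n$ and $d$.

If $d/n\to\infty$, then $d/k\to\infty$, and the sums become integrals over $(0,\infty)$. We have $\int_0^\infty(x^\alpha+a)^{-1}dx=C_\alpha a^{1/\alpha-1}$. Partial fractions give $\gamma\to1-1/\alpha$ and
$$\mathcal I\to\frac\chi2+\frac{2(1-\rho_0)(\chi-1)}{\rho_0},\qquad \chi=(1-\rho_0/2)^{1/\alpha-1}.$$
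At $\rho_0=0$, the limit is $3/2-1/\alpha$. For $\rho_0>0$, it exceeds one exactly when $\chi>(4-2\rho_0)/(4-3\rho_0)$. In both cases it crosses one at $\alpha=\alpha_c(\rho_0)$. This proves (i).

For general $d>n$, both $\mathcal I$ and $\gamma$ are $p_j$-weighted averages of sequences that decrease in $j$. Extending the averages to all $j\ge1$, with $k$ fixed, can only lower them. The limits above are thus asymptotic lower bounds, uniformly in $d$. This proves (ii).

In (iii), round $t$ has $\rho=1/t$ and $1-1/\alpha-o(1)\le\gamma\le1-c(\alpha)$. Equation (15) with $h\equiv1$ gives
$$\mathbb E\|\tilde u_t\|^2\ge\Big(1+\frac{\alpha-3-o(1)}t\Big)\mathbb E\|\tilde u_{t-1}\|^2 .$$
In the boundedly many early rounds, Jensen's inequality gives a factor of at least $(1-\rho)^2\ge1/4$. Multiply these bounds and argue as in Step 3. □

*Proof of Corollary 2.* The first claim follows from (19). Since $\sum_jp_j\le\operatorname{tr}\Sigma/\kappa$, the condition $\mu\ge\operatorname{tr}\Sigma$ forces $\sum_jp_j\le n/2$, and so $\mathcal I\le3/4$.

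For sharpness, fix $\beta\in(2/3,1)$ and take $s=1$ and $\mu=n-\lfloor\beta n\rfloor$. Let $\lfloor\beta n\rfloor$ eigenvalues tend to infinity and the others to zero. Then $\kappa\to1$. As $n\to\infty$, we get $\sum_jp_j/n\to\beta$ and $\mathcal I\to3\beta/2>1$. □

## C INNER-PRODUCT KERNELS

### C.1 Proof of Theorem 2(a) and (b)

The Hilbert space is the orthogonal sum of the harmonic spaces $\mathcal H_j$ with $\omega_j>0$. On $\mathcal H_j$, the operator $\Sigma$ equals $\lambda_j=\omega_j/N_j$. Write $P=XS^{-1}X^\top$ and, in this appendix, $U=XS^{-1}EX^\top$.

The self-adjoint operator $\mathbb EP$ commutes with rotations, and the $\mathcal H_j$ are inequivalent irreducible representations. So $\mathbb EP$ is a scalar $\bar p_j$ on $\mathcal H_j$. Taking the trace there gives
$$\bar p_j=\lambda_j\,\mathbb E\operatorname{tr}(S^{-1}K_j)\ge\frac{n\lambda_j}{nf(1)+\mu}.$$
For $\varepsilon\ge0$, let $H$ be the bounded operator equal to $\lambda_j/(\bar p_j+\varepsilon)$ on $\mathcal H_j$. Put $V(e)=\langle e,He\rangle$ and
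$$\mathcal A_\varepsilon=\mathbb E\operatorname{tr}(S^{-1}X^\top HXS^{-1})=\sum_j\frac{\lambda_j\omega_j\,\mathbb E\operatorname{tr}(S^{-2}K_j)}{\bar p_j+\varepsilon}.$$
Then $\mathcal A_\varepsilon\uparrow\mathcal A_0=\mathcal A$ as $\varepsilon\downarrow0$.

By exchangeability, $\mathbb EU=\rho\,\mathbb EP$. Hence for a fixed error vector $e$,
$$\mathbb E\langle e,HUe\rangle=\rho\big(\|e\|_\Sigma^2-\varepsilon V(e)\big).$$
The variable $V(XS^{-1}e_l)$ depends only on inner products of the inputs. By rotational symmetry, it is independent of the single input $\xi_l$. Therefore
$$\mathbb EV(P^le)=\mathbb E\big[\langle x_l,e\rangle^2\,V(XS^{-1}e_l)\big]=\frac{\mathcal A_\varepsilon}n\|e\|_\Sigma^2. \tag{23}$$
The cross terms $\mathbb E\langle P^le,HP^{l'}e\rangle$ for $l\ne l'$ are all equal. Since $\mathbb EV(Pe)\ge0$, each is at least $-1/(n-1)$ times (23). Summing over the real positions,
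$$\mathbb EV((I-U)e)\ge(1+2\rho\varepsilon)V(e)+\rho\Big(\frac M{n-1}\mathcal A_\varepsilon-2\Big)\|e\|_\Sigma^2, \tag{24}$$
with equality when $s=1$.

**(a)** Take $\varepsilon=0$, $e=w_{t-1}-\bar w$ and $v=w_t^*-\bar w$. Since $H\,\mathbb EP=\Sigma$, equations (2) and (23) give
$$\mathbb E[V(w_t-\bar w)\mid w_{t-1}]=V(e)+\frac1n\Big(2\langle e,\Sigma(v-e)\rangle+\mathcal A\|v-e\|_\Sigma^2+\mathcal A\sigma^2\Big).$$
The bracket is at most $-(1-\mathcal A/2)\|e\|_\Sigma^2+C(\mathcal A)(\Delta+\sigma^2)$. Summing over $t$ proves the bound. If $\Delta=\sigma=0$, the expected errors are summable, so the errors tend to zero almost surely.

**(b)** Choose $\varepsilon>0$ with $M\mathcal A_\varepsilon/(n-1)\ge2$. Apply (24) to the difference of two learners, coupled as in Step 3 of Appendix B.2. Since $\|e\|_\Sigma^2\ge\varepsilon V(e)$,
$$\mathbb E\mathcal L_i(w_T)\ge\frac\varepsilon4(1+2\rho\varepsilon)^{T-1}\,\mathbb EV(w_1-w_1').$$

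It remains to check that $w_1$ is not deterministic. This is clear if $\sigma>0$. Otherwise $w_1$ is a continuous function of the inputs. When they all equal $\xi$, it is a fixed positive multiple of $w_1^*(\xi)f(\langle\xi,\cdot\rangle)$. This depends on $\xi$, because $w_1^*\ne0$ and $|f(z)|<f(1)$ for $|z|<1$. □

### C.2 Proof of Theorem 2(c)

We use the following theorem of Misiakiewicz (2022). If $n/N_k\to\psi$, the empirical spectral distribution of $K_k$ converges almost surely to the Marchenko–Pastur law $\nu_\psi$ with ratio $\psi$.

The Gegenbauer coefficients of $z^l$ are nonnegative and sum to one. By Cauchy–Schwarz, those of degree $j<l$ are $O(D^{(j-l)/2})$. Dominated convergence gives $\omega_j\to c_j$, and hence $\sum_{j>k}\omega_j\to c_>:=\sum_{j>k}c_j$. Fix $\mu>0$ and put
$$\tilde\mu=c_>+\mu,\qquad m_q=\int(c_kx+\tilde\mu)^{-q}\,d\nu_\psi(x),\quad q=1,2 .$$

**Degrees $j>k$.** Here $\mathbb E\|K_j-I\|_F^2=n(n-1)/N_j=o(n)$, uniformly in $j$. The degrees below $k$ have total rank $o(n)$. So $S$ has the same limiting spectral distribution as $c_kK_k+\tilde\mu I$. Since $S\succeq\mu I$, both $\mathbb E\operatorname{tr}S^{-q}/n$ and $\mathbb E\operatorname{tr}(S^{-q}K_j)/n$ tend to $m_q$, uniformly in $j>k$. These degrees contribute $c_>m_2/m_1$ to (8).

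**Degree $k$.** For $j<k$ we have $\omega_jK_j\preceq S$, so $\omega_j\operatorname{tr}(S^{-q}K_j)\le\mu^{1-q}N_j=o(n)$. Expanding $\operatorname{tr}(S^{-q}S)$ shows that degree $k$ contributes
$$c_k\,\frac{m_1-\tilde\mu m_2}{1-\tilde\mu m_1}.$$

**Degrees $j<k$.** We have $\mu XS^{-2}X^\top=P-P^2$ and $\mathbb E[P^2]\succeq(\mathbb EP)^2$. So the $j$-th term of (8) is at most $\omega_j(1-\bar p_j)/\mu$. For a unit vector $g\in\mathcal H_j$,
$$1-\bar p_j=\mathbb E\min_{\beta\in\mathbb R^n}\big(\|g-X\beta\|^2+\mu\|\beta\|^2\big)\le\frac{f(1)+\mu}{n\lambda_j}.$$
The inequality follows by taking $\beta=X^\top g/(n\lambda_j)$, for which $X\beta$ is an average of independent vectors with mean $g$. The term is thus $O(N_j/n)$ and vanishes.

**Evaluation.** The Marchenko–Pastur equation is $1/m_1=\tilde\mu+c_k/(1+c_k\psi m_1)$. Put $p=c_k\psi m_1/(1+c_k\psi m_1)$. This equation and its derivative in $\tilde\mu$ give
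$$1-\tilde\mu m_1=\frac p\psi,\qquad \psi=p+\frac{\tilde\mu}{c_k}\,\frac p{1-p},\qquad m_2=\frac{m_1^2}{1-p^2/\psi}.$$
Adding the contributions,
$$\lim_{D\to\infty}\mathcal A=\frac{c_>m_1+p/\psi}{1-p^2/\psi}=\frac{1-\mu m_1}{1-p^2/\psi}.$$
Since $m_1\le1/c_>$, letting $\mu\downarrow0$ gives the stated limit.

The limit exceeds two exactly when $2p^2>\psi$, that is, when $(2p-1)(1-p)>\zeta$. This holds exactly when $\zeta<1/8$ and $p$ lies between $p_\pm=(3\pm\sqrt{1-8\zeta})/4$. Finally, $\psi$ increases with $p$ and equals $2p_\pm^2$ at these endpoints, which gives (9). □
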